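# The Hyperbola Is the Only Componentwise Smoothing That Keeps the 2ⁿ Bound for Absolute Value Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

The absolute value equation (AVE) $Ax-|x|=b$ in $\mathbb R^n$ has at most $2^n$ isolated solutions. We ask whether this bound survives when $|t|$ is replaced by a $C^1$ function $\psi$ with $\psi(t)/|t|\to1$ at infinity. Counting nondegenerate solutions, we prove that it survives for all $n,A,b$ exactly when the graph of $\psi$ is a branch of a hyperbola. Every other $\psi$ admits five solutions in dimension two, and hence $5^{\lfloor n/2\rfloor}$ in dimension $n$. The number five cannot be increased in general.

The aggregate function admits thirteen solutions in dimension three, which yields three trinomials with thirteen positive common zeros. For the arctangent smoothing used by Yong, we construct an AVE in dimension $2k+3$ with exactly one solution whose smoothed equation has at least $6^k$ solutions for every sufficiently small smoothing parameter. Its smallest singular value is below one by an arbitrarily small amount, and all the others are arbitrarily large.

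***Keywords:** Absolute value equation, smoothing function, number of solutions, singular value, trinomial system*

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the absolute value equation (AVE) is

$$Ax-|x|=b. \tag{1}$$

Smoothing methods replace it by

$$Ax-\psi_\varepsilon(x)=b,\qquad \psi_\varepsilon(t)=\varepsilon\psi(t/\varepsilon),\quad\varepsilon>0, \tag{2}$$

where $\psi$ is a differentiable approximation of the absolute value, applied to each component.

Mangasarian and Meyer (2006) showed that (1) has a unique solution when the singular values of $A$ exceed one, and gave a condition under which it has $2^n$ solutions. No AVE has more isolated solutions than this. Hladík (2023) studied the solution set in detail, and Hladík et al. (2024) surveyed the subject.

Caccetta et al. (2011), Yong et al. (2011) and Yong (2016) built Newton methods on the square root, aggregate and arctangent functions, respectively:

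$$\psi^{\rm sq}(t)=\sqrt{t^2+1},\qquad \psi^{\rm ag}(t)=\ln(e^t+e^{-t}),\qquad \psi^{\rm at}(t)=\frac2\pi t\arctan t-\frac1\pi\ln(1+t^2).$$

The last function comes from Li and Li (2011). Under the condition $\|A^{-1}\|<1$, Yong (2016) proved that its smoothed Jacobian is nonsingular and that every stationary point of the squared residual solves (2). That paper identifies the choice of $\psi$ as its main departure from Caccetta et al., and proposes the study of other choices. Saheya et al. (2019) generated further smoothing functions systematically.

Under the singular value condition, each of the three functions gives exactly one solution of (2). This paper shows that they behave differently without it. Let $N_\psi(n)$ be the supremum, over $A$ and $b$, of the number of nondegenerate solutions of (2). We obtain the following values for $C^1$ functions with $\psi(t)/|t|\to1$.

| Function | $N_\psi(2)$ | $N_\psi(n)$ |
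|---|---|---|
| Hyperbolas, including $\psi^{\rm sq}$ | $4$ | $2^n$ |
| Every other function | $\ge5$ | $\ge5^{\lfloor n/2\rfloor}$ |
| $\psi^{\rm ag}$ | $5$ | $\ge13^{\lfloor n/3\rfloor}$ |
| $\psi^{\rm at}$ | $\ge6$ | $\ge6^{\lfloor n/2\rfloor}$ |

For $\psi^{\rm at}$, growth of order $6^{n/2}$ appears as soon as one singular value is allowed to fall slightly below one. This happens even when (1) has exactly one solution.

The closest earlier work concerns sparse polynomials. Haas (2002) disproved a conjecture of Kushnirenko by finding two trinomials with five positive common zeros. Li, Rojas and Wang (2003) proved that five is the maximum. Equation (2) with $\psi^{\rm ag}$ is a trinomial system in logarithmic coordinates, so the value $N_{\psi^{\rm ag}}(2)=5$ is their result in another form. We show that the fifth solution occurs for every smoothing function other than a hyperbola. We also improve the growth rate $\sqrt5\approx2.236$, given by products of Haas's system, to $13^{1/3}\approx2.351$. We know of no earlier trinomial systems that exceed the former rate.

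Three classical ideas enter the proofs. The characterization of conics by midpoints of parallel chords goes back to Bertrand and Brunn; see Soltan (2019). Perturbing a curve of solutions and counting the zeros of the first variation is standard in bifurcation theory. Multiplying oscillations by composition is familiar from neural networks, as in Telgarsky (2016).

Section 2 collects preliminary facts. Section 3 characterizes the hyperbola. Sections 4 and 5 treat the aggregate and arctangent functions. Section 6 gives two explicit examples, and Section 7 lists the remaining questions.

Our notation is as follows. Scalar functions act on vectors componentwise, and $\|\cdot\|$ is the 2-norm. The singular values of $A$ are $\sigma_1(A)\ge\dots\ge\sigma_n(A)$. A sign matrix is a diagonal matrix with diagonal entries $\pm1$. A solution of a square $C^1$ system is *nondegenerate* if the Jacobian there is nonsingular. In one variable we call it a *simple* zero.

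## 2. Preliminaries

**Definition 2.1.** A *smoothing function* is a function $\psi\in C^1(\mathbb R)$ with $\psi(t)/|t|\to1$ as $|t|\to\infty$. It is a *hyperbola* if
$$\psi(t)=\sqrt{(t-p)^2+r^2}+q\qquad\text{for some }p,q\in\mathbb R,\ r>0.$$

Replacing $(x,b)$ by $(\varepsilon x,\varepsilon b)$ shows that $N_\psi(n)$ does not depend on $\varepsilon$. We take $\varepsilon=1$ unless stated otherwise.

The following three results are known.

**Proposition 2.1.** The AVE (1) has at most $2^n$ isolated solutions, and this bound is attained.

Indeed, the solutions in each closed orthant form a convex set. Equality holds for $A=0$ and $b=-(1,\dots,1)^T$.

**Proposition 2.2** (Bézout). A system of $n$ polynomial equations of degree at most two in $n$ variables has at most $2^n$ nondegenerate solutions.

**Proposition 2.3** (Li, Rojas and Wang, 2003). Two trinomials in two variables, with real coefficients and real exponents, have at most five isolated common zeros in the open positive quadrant.

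We use two standard facts repeatedly. First, finitely many nondegenerate solutions persist, and stay nondegenerate, under perturbations that are sufficiently small in $C^1$ near them. Second, suppose a scalar $C^1$ function $f$ takes strictly alternating signs at $m+1$ ordered points of an interval. By Sard's theorem, $f-c$ then has at least $m$ simple zeros for almost every small $c$.

**Lemma 2.1.** Let $B,C\in\mathbb R^{n\times n}$ and $c\in\mathbb R^n$. If $Bx-C\psi(x)=c$ has at least $m$ nondegenerate solutions, where $m$ is finite, then $N_\psi(n)\ge m$.

**Proof.** Perturb $C$ to be nonsingular, keeping $m$ solutions, and multiply by $C^{-1}$. ∎

**Lemma 2.2.** An $(m+1)$-dimensional space of $C^1$ functions on an interval that contains the constants has an element with at least $m$ simple zeros.

**Proof.** Choose $m+1$ points at which the evaluation functionals are independent. Interpolate alternating signs at these points and subtract a suitable small constant. ∎

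**Lemma 2.3.** Let $\psi$ be a smoothing function.

(i) $N_\psi(n+n')\ge N_\psi(n)N_\psi(n')$.

(ii) $N_\psi(1)\ge2$. If $\psi$ is not convex, then $N_\psi(1)\ge3$.

**Proof.** Part (i) follows by taking block diagonal matrices. For $c>\psi(0)$, the function $\psi-c$ changes sign at least twice, so $N_\psi(1)\ge2$.

Suppose $\psi$ is not convex. It is not concave either, so some polygon inscribed in its graph has a nonmonotone sequence of slopes. Merge consecutive edges of equal slope. Some interior edge then has a slope strictly larger than both neighboring slopes, or strictly smaller than both.

Let $\ell$ be the affine function defining this edge. Then $\psi-\ell$ vanishes at the two ends of the edge, and has opposite signs at the preceding and following vertices. Tilting $\ell$ slightly about the midpoint of the edge, in the appropriate direction, makes the four signs alternate. Hence $N_\psi(1)\ge3$. ∎

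## 3. Characterization of the Hyperbola

Let $\psi$ be a convex smoothing function with graph $\Gamma$. For $\lambda\in(-1,1)$, the function
$$g(t)=\psi(t)-\lambda t$$
is convex and tends to $+\infty$ at both ends. Let $\Lambda$ be the set of $\lambda$ for which its minimizer is unique. Every excluded $\lambda$ is the slope of a segment of $\Gamma$. Only countably many values are therefore excluded, and $\Lambda$ is dense in $(-1,1)$.

For $h>\min g$, the equation $g(t)=h$ has two roots $x_-(h)<x_+(h)$. Both are $C^1$ in $h$, since $g'\ne0$ there. Put
$$s_\lambda(h)=x_-(h)+x_+(h).$$
This function is affine exactly when the chords of slope $\lambda$ have collinear midpoints.

**Lemma 3.1.** If $s_\lambda$ is not affine for some $\lambda\in\Lambda$, then $N_\psi(2)\ge5$.

**Proof.** The graph of $s_\lambda$ contains three noncollinear points. Hence, for $(\alpha,\beta)$ in a nonempty open set, the function
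$$G(h)=s_\lambda(h)-\alpha h-\beta$$
takes alternating signs at three points. Put $J(t)=2t-\alpha g(t)-\beta$. By Sard's theorem, we can choose $\beta$ so that all zeros of $G$ and $J$ are simple, and so that $J$ does not vanish at the minimizer of $g$.

Consider the system

$$g(x_1)-g(x_2)=0,\qquad x_1+x_2-\alpha g(x_1)-\beta=0. \tag{3}$$

Its Jacobian determinant is
$$\Delta=g'(x_1)+g'(x_2)-\alpha g'(x_1)g'(x_2).$$

Each zero $h$ of $G$ gives the two solutions $(x_-(h),x_+(h))$ and $(x_+(h),x_-(h))$. At these points, $\Delta=g'(x_-)g'(x_+)G'(h)\ne0$. Since $G$ has at least two zeros, we obtain four nondegenerate solutions off the diagonal.

For a zero $h$ of $G$ we also have
$$J(x_\pm(h))=\pm\big(x_+(h)-x_-(h)\big).$$
Thus $J$ has a zero $t$. The point $(t,t)$ solves (3), and there $\Delta=g'(t)J'(t)\ne0$. Lemma 2.1 completes the proof. ∎

The next lemma is a form of the Bertrand–Brunn characterization. We include a proof suited to our setting.

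**Lemma 3.2.** If $s_\lambda$ is affine for every $\lambda\in\Lambda$, then $\psi$ is a hyperbola.

**Proof.** As $h\to\infty$, we have $x_+(h)\sim h/(1-\lambda)$ and $x_-(h)\sim-h/(1+\lambda)$. The slope of $s_\lambda$ is therefore $2\lambda/(1-\lambda^2)$.

Extend $s_\lambda$ affinely to $\mathbb R$. Let $R_\lambda$ be the affine involution of the $(x,y)$ plane that preserves $h=y-\lambda x$ and replaces $x$ by $s_\lambda(h)-x$. It exchanges the ends of each chord of slope $\lambda$, so by continuity it preserves $\Gamma$. With $\kappa_\lambda=(1-\lambda)/(1+\lambda)$, its linear part acts by
$$(1,1)\mapsto\kappa_\lambda(-1,1),\qquad(-1,1)\mapsto\kappa_\lambda^{-1}(1,1).$$

Fix $\mu\in\Lambda$ and put $B_\lambda=R_\mu R_\lambda$. The linear part of $B_\lambda$ has eigenvectors $(1,1)$ and $(-1,1)$, with eigenvalues $c=\kappa_\lambda/\kappa_\mu$ and $1/c$. The commutator of two such maps is therefore a translation preserving $\Gamma$. This translation preserves the nonempty compact set of lowest points of $\Gamma$, so it is the identity.

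Thus the maps $B_\lambda$ commute. For $\lambda\ne\mu$, each has a unique fixed point, so they share a fixed point $(p,q)$. In the coordinates
$$U=(y-q)+(x-p),\qquad V=(y-q)-(x-p),$$
they take the form $(U,V)\mapsto(cU,V/c)$. The values of $c$ are dense in $(0,\infty)$ and $\Gamma$ is closed. Hence $\Gamma$ is invariant under these maps for all $c>0$.

If $UV=0$ everywhere on $\Gamma$, then continuity and the behavior at infinity give $\psi(t)=|t-p|+q$, which is not differentiable. So $\Gamma$ contains a whole branch of a curve $UV=d$ with $d\ne0$. For $d<0$, such a branch is not contained in a graph over the $x$-axis. For $d>0$, it is a graph over the entire axis and therefore equals $\Gamma$. The behavior at infinity selects the upper branch. ∎

**Theorem 3.1.** Let $\psi$ be a smoothing function.

(i) If $\psi$ is a hyperbola, then $N_\psi(n)=2^n$ for every $n$.

(ii) Otherwise $N_\psi(2k)\ge5^k$ and $N_\psi(2k+1)\ge2\cdot5^k$ for every $k\ge1$. In particular, $N_\psi(n)>2^n$ for all $n\ge2$.

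**Proof.** (i) Write $H(x)=Ax-\psi(x)-b$. Then
$$\big((Ax-b)_i-q\big)^2-(x_i-p)^2-r^2=H_i(x)\Big(H_i(x)+2\sqrt{(x_i-p)^2+r^2}\Big).$$
The last factor is positive at a zero of $H$. Every nondegenerate zero of $H$ is therefore a nondegenerate common zero of $n$ polynomials of degree at most two. Proposition 2.2 gives the upper bound, and Lemma 2.3 gives the lower bound.

(ii) If $\psi$ is not convex, Lemma 2.3 gives $N_\psi(2)\ge9$. If it is convex, Lemmas 3.1 and 3.2 give $N_\psi(2)\ge5$. Now apply Lemma 2.3. ∎

The extra solutions need not disappear as $\varepsilon$ decreases.

**Corollary 3.1.** Let $\psi$ be a smoothing function that is not a hyperbola, and let $k\ge1$. There is a matrix $A$ of order $2k+1$ such that $Ax=|x|$ has only the zero solution, while $Ax=\psi_\varepsilon(x)$ has at least $5^k$ nondegenerate solutions for every $\varepsilon>0$.

**Proof.** There is $t_0\ne0$ with $\psi'(t_0)\ne\psi(t_0)/t_0$. Otherwise $\psi(t)/t$ would be constant on each half-line, forcing $\psi(t)=|t|$.

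Take $A_1,b_1$ in dimension $2k$ with $5^k$ nondegenerate solutions. The system
$$\frac{\psi(t_0)}{t_0}x_0-\psi(x_0)=0,\qquad A_1x-\frac{x_0}{t_0}b_1-\psi(x)=0$$
has at least $5^k$ nondegenerate solutions with $x_0=t_0$. Perturb its matrix $A$, keeping these solutions, so that $A-D$ is nonsingular for every sign matrix $D$. The homogeneous AVE then has only the zero solution. Multiplying the smoothed solutions by $\varepsilon$ proves the claim. ∎

## 4. Properties of the Aggregate Function

With $z_i=e^{x_i}$, the equation $Ax-\psi^{\rm ag}(x)=b$ becomes

$$z_i+z_i^{-1}=e^{-b_i}z_1^{a_{i1}}\cdots z_n^{a_{in}},\qquad i=1,\dots,n. \tag{4}$$

Proposition 2.3 and Theorem 3.1 give $N_{\psi^{\rm ag}}(2)=5$. Thus Theorem 3.1(ii) is sharp in dimension two.

In dimension three, a block diagonal system gives ten solutions. We can do better because one midpoint curve of the graph of $\psi^{\rm ag}$ lies on an affine image of that graph.

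**Theorem 4.1.** $N_{\psi^{\rm ag}}(3)\ge13$.

**Proof.** Use the coordinates $p_i=e^{x_i}/(e^{x_i}+e^{-x_i})\in(0,1)$, and put
$$P_i=\ln p_i=x_i-\psi^{\rm ag}(x_i),\qquad Q_i=\ln(1-p_i)=-x_i-\psi^{\rm ag}(x_i).$$
By Lemma 2.1, it suffices to find three affine equations in the $P_i,Q_i$ with thirteen nondegenerate solutions.

*Step 1. The system.* Put
$$\xi=Q_1+Q_2-P_1-P_2,\qquad\eta=-\tfrac12(P_1+P_2).$$
Let $c\in\mathbb R$ and affine functions $\ell_1,\ell_2$ on $\mathbb R^2$ be chosen below. For small $\delta>0$, set
$$\gamma=2+\delta c,\qquad\tilde\xi=\xi+\delta\ell_1(\xi,\eta),\qquad\tilde\eta=\eta+\delta\ell_2(\xi,\eta).$$
The three equations are
$$P_1+\gamma Q_1=P_2+\gamma Q_2,\qquad-P_3=\tilde\xi,\qquad Q_3-P_3=\tilde\eta.$$
Eliminating $p_3=e^{-\tilde\xi}$ leaves

$$W:=P_1+\gamma Q_1-P_2-\gamma Q_2=0,\qquad\Phi:=e^{\tilde\xi}-e^{\tilde\eta}-1=0. \tag{5}$$

The equation $\Phi=0$ forces $\tilde\xi>0$, so $p_3\in(0,1)$. The elimination preserves nondegeneracy.

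The gradient of $W$ vanishes only at $p_1=p_2=1/(1+\gamma)$. Away from this point, a simple zero of $\Phi$ along a curve in $\{W=0\}$ is a nondegenerate solution of (5).

*Step 2. Two curves in $\{W=0\}$.* For $\tau>0$, put
$$p_{1,2}=\frac{e^{\pm\gamma\tau}\sinh\tau}{\sinh((1+\gamma)\tau)},\qquad\text{so that}\qquad1-p_{1,2}=\frac{e^{\mp\tau}\sinh(\gamma\tau)}{\sinh((1+\gamma)\tau)}.$$
These formulas give $W=0$. Exchanging $p_1$ and $p_2$ gives a second curve. Since $p_1/p_2=e^{\pm2\gamma\tau}$, the two curves are injective and disjoint. On both,
$$\xi=2\ln\frac{\sinh(\gamma\tau)}{\sinh\tau},\qquad\eta=\ln\frac{\sinh((1+\gamma)\tau)}{\sinh\tau}.$$

Write $w=4\cosh^2\tau$. At $\delta=0$ we have $e^\xi=w$ and $e^\eta=w-1$, so $\Phi$ vanishes identically on both curves. Differentiate with respect to $\delta$ and use
$$2w\coth2\tau-(w-1)\coth3\tau=(w-1)\coth\tau.$$
We find that $\Phi/\delta$ converges, in $C^1$ on compact subsets of $\tau>0$, to

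$$f(\tau)=w\,\ell_1\big(\ln w,\ln(w-1)\big)-(w-1)\,\ell_2\big(\ln w,\ln(w-1)\big)+c\,(w-1)\tau\coth\tau. \tag{6}$$

*Step 3. Twelve solutions.* The functions (6) form the span of
$$1,\quad w,\quad\ln w,\quad w\ln w,\quad\ln(w-1),\quad w\ln(w-1),\quad(w-1)\tau\coth\tau.$$
To see that these are independent, put $z=e^{2\tau}$. Then
$$w=\frac{(z+1)^2}{z},\qquad w-1=\frac{z^2+z+1}{z},\qquad\coth\tau=\frac{z+1}{z-1}.$$
The functions $1,\ln z,\ln(z+1),\ln(z^2+z+1)$ are independent over the rational functions of $z$, as analytic continuation around their distinct branch points shows. The same therefore holds for $1,\tau,\ln w,\ln(w-1)$. Hence the span has dimension seven.

By Lemma 2.2, we can choose $c,\ell_1,\ell_2$ so that $f$ has six simple zeros. For small $\delta$, each curve then carries six nondegenerate solutions of (5).

*Step 4. The thirteenth solution.* The diagonal $p_1=p_2=p$ also lies in $\{W=0\}$. On it, at $\delta=0$,
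$$\Phi=\frac{(1-p)^2}{p^2}-\frac1p-1=\frac{1-3p}{p^2}.$$
The simple zero $p=1/3$ persists for small $\delta$. Fix such a $\delta>0$. If this zero equals $1/(1+\gamma)$, change the constant term of $\ell_2$ slightly. The derivative of $\Phi$ with respect to that term is $-\delta e^{\tilde\eta}\ne0$, so the zero moves, while the other twelve solutions persist. The diagonal solution is now nondegenerate. ∎

**Corollary 4.1.** For every $n$, $N_{\psi^{\rm ag}}(n)\ge13^{\lfloor n/3\rfloor}$. Moreover, there are $n$ real polynomials in $n$ variables, each with at most three terms, that have at least this many nondegenerate common zeros with positive coordinates.

**Proof.** The first claim follows from Theorem 4.1 and Lemma 2.3. For the second, perturb $A$ to a rational matrix with common denominator $d\ge1$. Substitute $z_i=y_i^d$ in (4) and multiply each equation by a monomial to clear negative powers. ∎

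## 5. Properties of the Arctangent Function

For a $C^2$ smoothing function $\psi$, let
$$E_\psi=\operatorname{span}\{1,\ t,\ \psi,\ \psi',\ t\psi',\ \psi\psi'\}.$$
Each $f\in E_\psi$ can be written as $f(t)=\ell_1(t,\psi(t))+\psi'(t)\ell_2(t,\psi(t))$ with $\ell_1,\ell_2$ affine. Define

$$f_\delta(t)=\ell_1(t,\psi(t))+\frac{\psi\big(t+\delta\ell_2(t,\psi(t))\big)-\psi(t)}{\delta}. \tag{7}$$

As $\delta\to0$, we have $f_\delta\to f$ in $C^1$ on compact sets. Computing $f_\delta(t)$ takes only two evaluations of $\psi$.

**Definition 5.1.** The function $\psi$ has property $(\mathrm P_m)$ if there is $t_0$ such that, for every $r>0$, some $f\in E_\psi$ has at least $m$ simple zeros in $(t_0-r,t_0+r)$.

**Lemma 5.1.**

(i) Every even, convex, real analytic smoothing function that is not a hyperbola has property $(\mathrm P_5)$.

(ii) The function $\psi^{\rm at}$ has property $(\mathrm P_6)$, with $t_0=\sqrt3$.

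**Proof.** (i) By analyticity and Lemma 2.2, it suffices to show that the six functions spanning $E_\psi$ are independent on $\mathbb R$. We may treat the even and odd functions separately. Convexity gives $\psi'(t)\to1$ as $t\to+\infty$.

Suppose $\alpha+\beta\psi+\gamma t\psi'=0$. Dividing by $t$ and letting $t\to+\infty$ gives $\beta+\gamma=0$. Differentiation then gives $\gamma t\psi''=0$, so all coefficients vanish.

Suppose $\alpha t+\beta\psi'+\gamma\psi\psi'=0$. Then $\alpha t^2+2\beta\psi+\gamma\psi^2$ is constant, and the behavior at infinity gives $\alpha=-\gamma$. If $\gamma\ne0$, then $(\psi+\beta/\gamma)^2-t^2$ is constant, which makes $\psi$ a hyperbola. Hence all coefficients vanish again.

(ii) Put $t=\tan\theta$ and $L=-\ln\cos\theta$. Then $\psi^{\rm at}=\frac2\pi(\theta\tan\theta-L)$, and its derivative in $t$ is $2\theta/\pi$. So $E_{\psi^{\rm at}}$ is spanned by
$$1,\quad\theta,\quad L,\quad\tan\theta,\quad\theta\tan\theta,\quad\theta^2\tan\theta-\theta L.$$
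The map $f\mapsto\cos^3\theta\,d^2f/d\theta^2$ sends these functions to
$$0,\quad0,\quad\cos\theta,\quad2\sin\theta,\quad2\cos\theta+2\theta\sin\theta,\quad3\theta\cos\theta+2\theta^2\sin\theta.$$
Consequently, the fourth order operator
$$\mathcal Df=\frac1{\cos\theta}\Big(\frac{d^2}{d\theta^2}+1\Big)\Big(\cos^3\theta\,\frac{d^2f}{d\theta^2}\Big)$$
sends them to $0,0,0,0,4,2\rho$, where $\rho(\theta)=4\theta-\tan\theta$. Its leading coefficient does not vanish on $(-\pi/2,\pi/2)$, so its kernel has dimension four. Therefore
$$E_{\psi^{\rm at}}=\{f:\mathcal Df\in\operatorname{span}\{1,\rho\}\}.$$

At $\theta_0=\pi/3$ we have $\rho'(\theta_0)=0$ and $\rho''(\theta_0)=-8\sqrt3$. It follows that $E_{\psi^{\rm at}}$ contains analytic functions
$$v_j(\theta)=(\theta-\theta_0)^j+O\big((\theta-\theta_0)^{j+1}\big),\qquad j=0,2,4,6.$$
For $j=0,2$, take suitable solutions of $\mathcal Df=0$. For $j=4,6$, solve $\mathcal Df=1$ and $\mathcal Df=\rho-\rho(\theta_0)$, respectively, with zero initial data at $\theta_0$, and normalize.

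For $r>0$, let $f=v_6-14r^2v_4+49r^4v_2-36r^6v_0$. As $r\to0$,
$$r^{-6}f(\theta_0+ru)\to(u^2-1)(u^2-4)(u^2-9)$$
in $C^1([-4,4])$. For small $r$, the function $f$ thus has six simple zeros within $4r$ of $\theta_0$. ∎

**Theorem 5.1.** $N_{\psi^{\rm at}}(n)\ge6^{\lfloor n/2\rfloor}$ for every $n$.

**Proof.** By Lemma 5.1(ii), some function $f_\delta$ of the form (7) has six simple zeros. The system
$$x_2=x_1+\delta\ell_2(x_1,\psi(x_1)),\qquad\psi(x_2)-\psi(x_1)+\delta\ell_1(x_1,\psi(x_1))=0$$
reduces to $f_\delta(x_1)=0$. Apply Lemmas 2.1 and 2.3. ∎

We now turn to the singular value condition. Since $|(\psi^{\rm at})'|<1$, two distinct solutions $x,y$ of (2) satisfy $\|A(x-y)\|<\|x-y\|$. There is thus at most one solution whenever $\sigma_n(A)\ge1$. Given $K>1$ and $0<\omega<1$, consider the condition

$$\sigma_{n-1}(A)>K,\qquad\sigma_n(A)>1-\omega. \tag{8}$$

**Theorem 5.2.** Let $\psi$ be a convex $C^2$ smoothing function with property $(\mathrm P_m)$. For all $k\ge1$, $K>1$ and $0<\omega<1$, there are $A,b$ in dimension $n=2k+1$ such that (8) holds and $Ax-\psi(x)=b$ has at least $m^k$ nondegenerate solutions.

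**Proof.** Fix a small $\nu>0$.

*Step 1. A triangular system.* We show by induction on $k\ge0$ that there are functions of a real variable $z$,

$$x_i=c_i+p_iz+\sum_{1\le j<i}S_{ij}\psi(x_j)\quad(1\le i\le2k),\qquad F=c_0+p_0z+\sum_{j=1}^{2k}q_j\psi(x_j), \tag{9}$$

such that $|S_{ij}|\le\nu$ and $F$ has at least $m^k$ simple zeros. For $k=0$, take $F=z$.

Given (9), choose $\mu>0$ with $\mu|q_j|\le\nu/2$ for all $j$. For small $r>0$, there are $m^k$ disjoint intervals that $\mu F$ maps diffeomorphically onto $(-r,r)$. Choose $f\in E_\psi$ with $m$ simple zeros in $(t_0-r,t_0+r)$, and set
$$x_{2k+1}=t_0+\mu F,\qquad x_{2k+2}=x_{2k+1}+\delta\ell_2\big(x_{2k+1},\psi(x_{2k+1})\big).$$
Take $f_\delta(x_{2k+1})$ as the new $F$.

By (7), these expressions have the form (9) after substitution. The new coefficients $S_{ij}$ are $\mu q_j$, $(1+O(\delta))\mu q_j$ and $O(\delta)$. For small $\delta$, they are at most $\nu$ in absolute value, and $f_\delta$ retains $m$ simple zeros in $(t_0-r,t_0+r)$. The new $F$ therefore has at least $m^{k+1}$ simple zeros.

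*Step 2. One more variable.* Introduce $x_0$, a small $\mu>0$ and a large $T$. Substitute $z=\mu(\psi(x_0)-\psi(T))$ in (9), and add the equation
$$x_0=T+\psi(x_0)-\psi(T)+\mu F.$$
The resulting system has the form $x=S\psi(x)+c$ in $\mathbb R^n$, with new entries
$$S_{00}=1+\mu^2p_0,\qquad S_{0j}=\mu q_j,\qquad S_{i0}=\mu p_i\qquad(i,j\ge1).$$
Fix $\mu$ so that $S$ is entrywise within $\nu$ of $\operatorname{diag}(1,0,\dots,0)$. The matrix $S$ does not depend on $T$.

Write $x_0=T+u$ and $d_T(u)=\psi(T+u)-\psi(T)$. Eliminating $x_1,\dots,x_{2k}$ leaves
$$u-d_T(u)-\mu F\big(\mu d_T(u)\big)=0.$$
Since $\psi'(t)\to1$ as $t\to+\infty$, the left side converges to $-\mu F(\mu u)$ in $C^1$ on compact sets as $T\to\infty$. For large $T$, the system has at least $m^k$ nondegenerate solutions.

Finally, perturb the entries of $S$ by at most $\nu$ to make it nonsingular, keeping these solutions. Then $\sigma_1(S)\le1+2n\nu$ and $\sigma_2(S)\le2n\nu$. For sufficiently small $\nu$, the data $A=S^{-1}$ and $b=Ac$ have the required properties. ∎

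The logarithmic term in $\psi^{\rm at}$ allows one instance satisfying (8) to serve for all small $\varepsilon$.

**Theorem 5.3.** Let $\psi=\psi^{\rm at}$. For all $k\ge1$, $K>1$ and $0<\omega<1$, there are $A,b$ in dimension $n=2k+3$ such that:

(i) $A$ satisfies (8);

(ii) the AVE (1), with this right-hand side, has exactly one solution;

(iii) for every sufficiently small $\varepsilon>0$, equation (2) has at least $6^k$ nondegenerate solutions.

**Proof.** Take $A_1,b_1$ from Theorem 5.2 with $m=6$. After a small perturbation, we may also assume that $A_1-D$ is nonsingular for every sign matrix $D$.

For $\mu>0$, put $a_1=1$ and $a_2=e^{\pi K/(2\mu)}$. In the unknowns $x\in\mathbb R^{2k+1}$ and $y_1,y_2\in\mathbb R$, consider

$$\begin{aligned}A_1x-\mu(y_1-y_2)b_1-\psi_\varepsilon(x)&=-\mu(a_1-a_2)b_1,\\(K+1)y_j-\psi_\varepsilon(y_j)&=Ka_j,\qquad j=1,2.\end{aligned} \tag{10}$$

As $\mu\to0$, the matrix of this system tends to $\operatorname{diag}(A_1,K+1,K+1)$. Fix $\mu$ small enough that (8) holds.

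In the corresponding AVE, the last two equations force $y_j=a_j$. The remaining equations become $A_1x=|x|$, so $x=0$. This proves (ii).

In (10), each scalar equation has a left side with derivative greater than $K$. It therefore has a unique, simple solution $y_j$, and $y_j\to a_j$ as $\varepsilon\to0$. Uniformly on compact subsets of $t>0$,
$$\psi_\varepsilon(t)=t-\frac{2\varepsilon}{\pi}\Big(1+\ln\frac t\varepsilon\Big)+O(\varepsilon^3).$$
Hence
$$K(y_j-a_j)=-\frac{2\varepsilon}{\pi}\Big(1+\ln\frac{a_j}{\varepsilon}\Big)+o(\varepsilon).$$
Subtracting and using the choice of $a_2$ gives
$$\mu\big((y_1-y_2)-(a_1-a_2)\big)=\varepsilon(1+o(1)).$$
With $x=\varepsilon u$, the first block of (10) becomes
$$A_1u-\psi(u)=(1+o(1))\,b_1.$$
For all small $\varepsilon$, it has at least $6^k$ nondegenerate solutions. The Jacobian of (10) is block triangular, so the corresponding solutions of (10) are nondegenerate. ∎

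**Remark 5.1.** For $k\ge6$, we have $6^k>2^{2k+3}$. The smoothed equation then has more isolated solutions than any AVE of the same dimension. All the constructed solutions tend to the solution of (1) as $\varepsilon\to0$. Theorem 5.3 measures the loss of uniqueness in the smoothed problem, and does not assert that a particular algorithm diverges.

## 6. Explicit Examples

**Example 1.** Let $\psi$ be the Huber function, equal to $(t^2+1)/2$ for $|t|\le1$ and to $|t|$ otherwise. The construction of Lemma 3.1, with $\lambda=1/2$, $\alpha=1$ and $\beta=19/32$, gives
$$A=\begin{pmatrix}3/2&1\\1&3/2\end{pmatrix},\qquad b=\frac{19}{32}\begin{pmatrix}1\\1\end{pmatrix}.$$
Substitution confirms the five nondegenerate solutions in Table 1.

**Table 1. Five Solutions for the Huber Function**

| Solutions | Jacobian determinant |
|---|---|
| $(1/4,\,3/4)$ and $(3/4,\,1/4)$ | $-1/16$ |
| $(-19/16,\,57/16)$ and $(57/16,\,-19/16)$ | $1/4$ |
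| $(t,t)$ with $t=(10-\sqrt{65})/4$ | $1/32$ approximately; exactly $(65-8\sqrt{65})/16$ |

**Example 2.** No finite upper bound holds for all smooth convex smoothing functions, even near the hyperbola. Let
$$\varphi(t)=\exp\Big(-\frac1{(t-1)(2-t)}\Big)\sin\frac1{t-1}\qquad(1<t<2),$$
and let $\varphi=0$ elsewhere. For small $c>0$, the function $\psi=\psi^{\rm sq}+c\varphi$ is strictly convex and $C^\infty$. The system
$$x_1+x_2=0,\qquad\psi(x_1)-\psi(x_2)=0$$
has a nondegenerate solution $(t,-t)$ at each of the infinitely many simple zeros $t$ of $\varphi$. Lemma 2.1 gives $N_\psi(2)=\infty$.

## 7. Conclusion

Among $C^1$ functions with $\psi(t)/|t|\to1$, the hyperbolas are exactly those that keep the bound of $2^n$ nondegenerate solutions. For the arctangent function, uniqueness of the smoothed solution holds down to $\sigma_n(A)=1$. Any relaxation of this condition, even in a single singular value, admits $6^k$ solutions in dimension $2k+3$ while the AVE itself has only one.

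We have not determined whether $N_{\psi^{\rm at}}(2)=6$ or $N_{\psi^{\rm ag}}(3)=13$. The exact growth of $N_\psi(n)$ for these two functions also remains open.
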